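\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2.5cm,bottom=2.5cm,left=2cm,right=2cm]{geometry}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Obstructions to Quadratic Convergence of the Lyapunov Surrogate Method Beyond the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a line that crosses an analytic space curve obliquely, at a point of nonzero curvature whose osculating plane does not contain the line, we prove that the Lyapunov surrogate method converges only linearly from almost every nearby starting point. The quadratic convergence known for plane curves therefore fails in $\R^3$, even though the method still solves the tangent problem in one step. More generally, consider a subspace and the graph over it of an analytic map, near a zero at which the derivative is injective. We show that convergence is superlinear from all nearby points if and only if the principal angles are equal and the second derivative takes its values in the range of the first. It is then quadratic. For transversal smooth manifolds whose tangent problem is not solved in one step, we prove exactly linear convergence from most nearby points, with a sharp bound on the rate. This applies to a semidefinite feasibility problem on which linear convergence had been observed numerically.
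\end{abstract}

\section{Introduction}

Given closed subsets $A$ and $B$ of a Euclidean space, the feasibility problem asks for a point of $A\cap B$. The Douglas--Rachford method (DR) approaches this problem through the projections onto the two sets, and its iterates often spiral towards a fixed point. Borwein and Sims \cite{BS} studied this behaviour for a sphere and a line. Benoist \cite{Ben} described it with a Lyapunov function, and Dao and Tam \cite{DT} did the same for graphs of functions.

Lindstrom \cite{Lin} used the geometry of these functions to design the Lyapunov surrogate method, which estimates the centre of the spiral from two DR steps. Following experiments in \cite{DHL}, Collard and Lindstrom \cite{CL1} proved that it converges locally quadratically when $A=\R\times\{0\}$ and $B$ is the graph of an analytic $f:\R\to\R$ with a simple zero. They asked for an extension to higher dimensions, where their experiments showed quadratic convergence on one problem and linear convergence on another.

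More recently, the same authors \cite{CL2} treated affine subspaces of any dimension. They showed that a higher-order version of the method recovers the DR limit exactly, and that the principal angles bound the order required. For two lines in $\R^3$, the original method is already exact. By analogy with Newton's method, one might expect exactness on the tangent problem to give quadratic convergence on the curved one.

In this paper we show that it does not. We also determine exactly when the theorem of \cite{CL1} extends to analytic maps $f:\R^m\to\R^q$ with $f(0)=0$ and $f'(0)$ injective. There are two obstructions, and Theorem~\ref{thm:iff} shows that there are no others.

The first obstruction is curvature. When $q>m$, DR has fixed points outside $A\cap B$, and the curvature of $B$ distorts the spirals around them. For generic first and second derivatives, the nearby starting points that give superlinear convergence then form a null set (Theorem~\ref{thm:generic}). For curves we obtain a dichotomy (Theorem~\ref{thm:curve}). Either $f''(0)$ is a multiple of $f'(0)$ and every nearby start gives quadratic convergence, or almost every nearby start gives exactly linear convergence. The linear rate is small for close starts, and we determine it up to constant factors. The lower bound for curves also applies to convergent, nonterminating sequences generated by the higher-order methods of \cite{CL2}.

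The second obstruction is the presence of unequal angles. For transversal smooth manifolds it forces linear convergence from most nearby points, with a worst-case rate that does not tend to zero as the start approaches the solution (Theorem~\ref{thm:transversal}).

Several ingredients have precedents. Our formula for the inverse of the DR operator is the vector-valued form of one in \cite{DT}. Curvature terms appear in the local linearisation of DR in \cite{LFP}, and the shape of the resulting trajectories is studied in \cite{PL}. On subspaces we reduce the method to a one-step gradient iteration, to which we apply the Kantorovich bound and a monotonicity property of the kind found by Akaike \cite{Aka} and Forsythe \cite{For}. The Kantorovich ratio is already known as a rate on subspaces for relaxed alternating projections \cite{BBNPW2} and for the circumcentered reflection method \cite{BC}.

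\section{Preliminaries}

Throughout, $\cH$ is a Euclidean space and $\mathcal{B}_t(y)$ is the open ball with centre $y$ and radius $t$. For a nonempty closed set $E$, we write $P_E$ for any selection of the nearest-point map and put $R_E:=2P_E-I$. If $E$ is a $C^\infty$ submanifold near $w\in E$, then $P_E$ is $C^\infty$ near $w$, and $P_E'(w)$ is the orthogonal projector onto the tangent space \cite{LM}. Positive constants $c,C$ may change from line to line. Null sets refer to Lebesgue measure.

A sequence $y^n\to y^*$ converges \emph{quadratically} if $\|y^{n+1}-y^*\|\le C\|y^n-y^*\|^2$, and \emph{superlinearly} if $\|y^n-y^*\|^{1/n}\to0$. Both notions include finite termination. We use the weaker root form of superlinear convergence, so our negative results also exclude the quotient form.

\subsection{Douglas--Rachford Method}
The DR operator is
\[
T:=\tfrac12(I+R_BR_A)=I-P_A+P_BR_A .
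\]
The point $P_Ay$ is the \emph{shadow} of $y$. The shadow of a fixed point belongs to $A\cap B$, although the fixed point itself need not.

\subsection{Lyapunov Surrogate Method}
For an operator $T$ and a point $y$, put $v_k:=T^ky$ and $d_k:=v_{k-1}-v_k$. If $d_1,\dots,d_s$ are linearly independent, exactly one point $u$ in the affine hull of $v_0,\dots,v_s$ satisfies
\begin{equation}\label{eq:orth}
\ip{u-v_k}{d_k}=0\qquad(k=1,\dots,s).
\end{equation}
This is the \emph{extrapolate of order $s$} \cite[Definition~14]{CL2}. Let $L_Ty$ be the extrapolate of order two when $v_0,v_1,v_2$ are not collinear, and let $L_Ty:=v_1$ otherwise. The \emph{Lyapunov surrogate method} is the iteration $y^{n+1}=L_Ty^n$.

On non-collinear triples, the map $(v_0,v_1,v_2)\mapsto u$ is analytic and commutes with translations and dilations. For a linear operator $M$, we have $L_M(te)=tL_Me$ for all real $t$. The next lemma describes $L_M$ when $M$ is the DR operator of two subspaces. Part (ii) is an explicit form of the order-two case of \cite[Lemma~15]{CL2}.

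\begin{lemma}\label{lem:flat}
Let $Q\ne I$ be orthogonal, $M:=\frac12(I+Q)$ and $S:=\frac14(2I-Q-Q^\top)$. Let $s_-$ and $s_+$ be the least and greatest nonzero eigenvalues of $S$. For nonzero $e\perp\ker S$, define
\[
\rho(e):=\min_{t\in\R}\frac{\|e-tSe\|}{\|e\|},
\]
and let $t_e$ be the minimiser.
\begin{enumerate}[label=(\roman*)]
\item The maximum of $\rho$ is $\rho^*:=(s_+-s_-)/(s_++s_-)$.
\item If $Se\ne e$, then $e,Me,M^2e$ are not collinear and $L_Me=Q(e-t_eSe)$. In particular, $L_Me\perp\ker S$ and $\|L_Me\|=\rho(e)\|e\|$.
\item If $\rho(e)>0$, then $\rho(L_Me)\ge\rho(e)$.
\end{enumerate}
\end{lemma}

The proofs of all the lemmas are collected in Appendix~A.

\section{Lower Bounds on the Rate of Convergence}

Our main setting is the following. For $m=q=1$ it is the setting of \cite{CL1}.
\begin{enumerate}[label=\textbf{A\arabic*}, start=1]
\item\label{A1} $A=\R^m\times\{0\}\subset\R^m\times\R^q$, and the closed set $B$ agrees near $0$ with the graph of a real-analytic map $f$ such that $f(0)=0$ and $f'(0)$ is injective.
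\end{enumerate}
By the singular value decomposition, we may choose orthonormal coordinates in which
\[
f(x)=\big(\Lambda x+O(\|x\|^2),\ g(x)\big)\in\R^m\times\R^{q-m},\qquad
\Lambda=\diag(\tan\theta_j),\qquad g(x)=O(\|x\|^2).
\]
Here $\theta_1,\dots,\theta_m\in(0,\pi/2)$ are the principal angles between $A$ and the tangent space of $B$. We write points as $y=(p,h)$, with $p=(x,z)\in\R^m\times\R^m$ and $h\in\R^{q-m}$. If $q=m$, the coordinate $h$ is absent.

Let $K(h)$ be the Hessian at $0$ of $x\mapsto\ip{h}{g(x)}$. It is linear in $h$. For small $h$, define $M_h$ and $\Phi_h$ on $\R^{2m}$ by
\begin{equation}\label{eq:M}
M_h^{-1}(x,z):=\big(x+\Lambda z+K(h)x,\ z-\Lambda x\big),\qquad \Phi_h:=L_{M_h}.
\end{equation}
If we identify $p$ with $x+iz\in\mathbb{C}^m$, keeping the real inner product, then $M_0=\diag(\cos\theta_j\,e^{i\theta_j})$. Lemma~\ref{lem:flat} applies to $M_0$, with $Q=\diag(e^{2i\theta_j})$ and $S=\diag(\sin^2\theta_j)$. In particular, $\Phi_0=0$ exactly when the angles are equal.

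The effect of curvature is visible in one identity. Write $v_k=M_h^kp=(x_k,z_k)$. By \eqref{eq:M}, $d_k=(\Lambda z_k+K(h)x_k,-\Lambda x_k)$, and so \eqref{eq:orth} becomes
\begin{equation}\label{eq:key}
\ip{\Phi_h(p)}{d_k}=\ip{v_k}{d_k}=\ip{x_k}{K(h)x_k}\qquad(k=1,2).
\end{equation}
For subspaces the right-hand side is zero, which is the orthogonality behind exact recovery \cite[Proposition~13]{CL2}. Since $x_1=x_2+\Lambda z_2+K(h)x_2$, the pair $(x_1,x_2)$ determines $v_2$ and hence $p$. Uniformly for small $h$, therefore,
\begin{equation}\label{eq:obs}
\|x_1\|^2+\|x_2\|^2\ge c\|p\|^2 .
\end{equation}

Put $F:=\{(p,h):p=0\}$ and $\cU:=\{(p,h):\|p\|+\|h\|<r\}$. In all statements involving $\cU$, the radius $r>0$ is sufficiently small.

\begin{lemma}\label{lem:step}
Assume \ref{A1}. The fixed points of $T$ in $\cU$ are the points of $F\cap\cU$, and the following hold uniformly on $\cU$.
\begin{enumerate}[label=(\roman*)]
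\item $T(p,h)=(M_hp,h)+O(\|p\|^2)$ and $L_T(p,h)=(\Phi_h(p),h)+O(\|p\|^2)$.
\item $\|\Phi_h(p)-\Phi_{\tilde h}(p)\|\le C\|h-\tilde h\|\,\|p\|$.
\item $L_T$ is Lipschitz on $\cU$. It is analytic on $\cU\setminus F$, where $L_T'(p,h)=\diag(\Phi_h'(p),I)+O(\|p\|)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:orbit}
Assume \ref{A1}. Then $L_T(\cU)\subseteq\cU$. For every $y^0\in\cU$, the iterates $y^n=(p^n,h^n)$ converge to a point $y^*=(0,h^*)\in\cU$ that depends continuously on $y^0$. With constants $\gamma<1$ and $C$ independent of $y^0$,
\begin{equation}\label{eq:orbit}
\|p^{n+1}\|\le\gamma\|p^n\|,\qquad \|h^n-h^*\|\le C\|p^n\|^2,\qquad
\|p^{n+1}-\Phi_{h^*}(p^n)\|\le C\|p^n\|^2 .
\end{equation}
Moreover, if $\|\bar h\|<r$ and $p^0$ is sufficiently small, then some $h^0=\bar h+O(\|p^0\|^2)$ gives $h^*=\bar h$.
\end{lemma}

By \eqref{eq:orbit}, $\|y^n-y^*\|=(1+o(1))\|p^n\|$. We may therefore read rates of convergence from $(p^n)_n$.

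\subsection{Characterisation of Quadratic Convergence}

When the angles are equal but $K$ is nonzero, $\Phi_h$ may still vanish at some nonzero vectors. We can nevertheless bound one component of it from below. Real $m\times m$ matrices act on $p=(x,z)$ by acting on both $x$ and $z$.

\begin{lemma}\label{lem:range}
Assume \ref{A1}, with all angles equal. Suppose $K(\bar h)\ne0$, and let $P$ be the orthogonal projector onto its range. There is $c_0>0$ such that, for all sufficiently small $\tau>0$ and all $p$,
\[
\|P\Phi_{\tau\bar h}(p)\|\ge c_0\tau\|Pp\| .
\]
\end{lemma}

\begin{theorem}\label{thm:iff}
Under \ref{A1}, the following are equivalent for the Lyapunov surrogate method.
\begin{enumerate}[label=(\alph*)]
\item It converges quadratically from every point of some neighbourhood of $0$.
\item It converges superlinearly from every point of some neighbourhood of $0$.
\item $\theta_1=\dots=\theta_m$, and the bilinear map $f''(0)$ takes its values in the range of $f'(0)$.
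\end{enumerate}
\end{theorem}

\begin{proof}
The second condition in (c) says that $K\equiv0$. Thus (c) gives $\Phi_h=\Phi_0=0$ for all $h$, and (a) follows from \eqref{eq:orbit}. Clearly (a) implies (b). We now suppose that (c) fails and find starting points arbitrarily near $0$ that violate (b).

\emph{Unequal angles.} Here $\rho^*>0$. Take a small $p^0$ with $\rho(p^0)=\rho^*$, and use Lemma~\ref{lem:orbit} to choose $h^0$ with $h^*=0$. Since $S$ is invertible, $\rho$ is Lipschitz on the unit sphere. As long as $\rho(p^n)\ge\rho^*/2$, Lemma~\ref{lem:flat} and \eqref{eq:orbit} give
\[
\|p^{n+1}\|\ge\big(\tfrac12\rho^*-C\|p^n\|\big)\|p^n\|,\qquad
\rho(p^{n+1})\ge\rho(\Phi_0(p^n))-C\|p^n\|\ge\rho(p^n)-C\|p^n\| .
\]
We have $\sum_n\|p^n\|\le\|p^0\|/(1-\gamma)$. For small $p^0$, the condition $\rho(p^n)\ge\rho^*/2$ therefore persists, and $\|p^n\|\ge(\rho^*/4)^n\|p^0\|$ for all $n$.

\emph{Equal angles and $K\not\equiv0$.} Let $\bar h$, $P$ and $c_0$ be as in Lemma~\ref{lem:range}. For small $\tau>0$, take a small nonzero $p^0=Pp^0$ with $\|p^0\|\le\tau$, and choose $h^0$ with $h^*=\tau\bar h$. Since $\Phi_0=0$, Lemmas~\ref{lem:step}(ii), \ref{lem:orbit} and~\ref{lem:range} give a constant $C_1$, independent of $\tau$ and $p^0$, with
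\[
\|p^{n+1}\|\le C_1\tau\|p^n\|,\qquad \|Pp^{n+1}\|\ge c_0\tau\|Pp^n\|-C_1\|p^n\|^2 .
\]
Take $\tau\le c_0/(2C_1^2)$ and $\|p^0\|\le c_0\tau/(2C_1)$. We claim that
\begin{equation}\label{eq:cusp}
C_1\|p^n\|^2\le\tfrac12c_0\tau\|Pp^n\|\qquad\text{for all }n.
\end{equation}
This holds for $n=0$. If it holds for $n$, then $\|Pp^{n+1}\|\ge\frac12c_0\tau\|Pp^n\|$ and $\|p^{n+1}\|^2\le\frac12c_0\tau\|p^n\|^2$, so it holds for $n+1$. It follows that $\|p^n\|\ge\|Pp^n\|\ge(c_0\tau/2)^n\|p^0\|$ for all $n$.
\end{proof}

\subsection{Almost Every Starting Point}

For generic problems with $q>m$, we can say much more. We use the following assumption.
\begin{enumerate}[label=\textbf{A\arabic*}, start=2]
\item\label{A2} The angles $\theta_1,\dots,\theta_m$ are distinct, and $\partial_j^2g(0)\ne0$ for $j=1,\dots,m$.
\end{enumerate}
When $q>m$, this holds on an open dense set of pairs $(f'(0),f''(0))$. When $m=1$, it says only that $f''(0)$ is not a multiple of $f'(0)$.

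\begin{lemma}\label{lem:null}
Assume \ref{A1} and \ref{A2}.
\begin{enumerate}[label=(\roman*)]
\item The set $Z:=\{h:\|h\|<r,\ \Phi_h(p)=0\text{ for some }p\ne0\}$ is null, and is relatively closed in $\{h:\|h\|<r\}$.
\item The preimage of a null set under $L_T:\cU\to\cU$ is null.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:generic}
Under \ref{A1} and \ref{A2}, the points of $\cU$ from which the Lyapunov surrogate method converges superlinearly form a null set.
\end{theorem}

\begin{proof}
Let $\ell$ be a Lipschitz constant for $L_T$ on $\cU$. For small $\delta\in(0,1)$, consider the relatively closed set
\[
\Sigma:=\{y^0\in\cU:\ h^*\in Z\text{ and }\|p^n\|\le\delta^{n+1}\text{ for all }n\ge0\}.
\]
Let $y^0=(p^0,h^0)$ and $\tilde y^0=(p^0,\tilde h^0)$ be points of $\Sigma$ with the same first component. By Lemma~\ref{lem:step}(iii), the $h$-component of $L_T-I$ has derivative $O(\|p\|)$ off $F$, and it vanishes on $F$. Integrating along the segment from $y^n$ to $\tilde y^n$ gives
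\[
\|(h^{n+1}-h^n)-(\tilde h^{n+1}-\tilde h^n)\|\le C\delta^{n+1}\|y^n-\tilde y^n\|\le C\delta^{n+1}\ell^n\|h^0-\tilde h^0\| .
\]
Choose $\delta$ so that $C\sum_n\delta^{n+1}\ell^n\le\frac12$. Summing over $n$, we obtain
\[
\|h^0-\tilde h^0\|\le2\|h^*-\tilde h^*\| .
\]
Each slice $\{h^0:(p^0,h^0)\in\Sigma\}$ is thus a Lipschitz image of a subset of $Z$, and so is null in $\R^{q-m}$. By Fubini's theorem, $\Sigma$ is null.

Now take a superlinearly convergent orbit that never meets $F$. If $h^*\notin Z$, compactness of the unit sphere gives $c>0$ with $\|\Phi_{h^*}(p)\|\ge c\|p\|$ for all $p$. Then \eqref{eq:orbit} gives $\|p^{n+1}\|\ge\frac c2\|p^n\|>0$ for large $n$, a contradiction. Hence $h^*\in Z$. Also $\|p^n\|\le\delta^n$ for all $n$ from some $n_0\ge1$ onwards, so $y^{n_0}\in\Sigma$.

Every superlinearly convergent orbit therefore starts in $\bigcup_{n\ge0}L_T^{-n}(\Sigma\cup F)$. This set is null by Lemma~\ref{lem:null}(ii).
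\end{proof}

For $m=1$, assumption \ref{A1} describes a line that crosses an analytic curve obliquely, that is, at an angle $\theta\in(0,\pi/2)$. The vector $f''(0)$ is a multiple of $f'(0)$ exactly when the curvature vanishes at the crossing or the osculating plane contains the line. In this case of curves, $K(h)=\ip{h}{g''(0)}$ is a scalar.

\begin{theorem}\label{thm:curve}
Assume \ref{A1} with $m=1$, and let $y^{n+1}=L_Ty^n$.
\begin{enumerate}[label=(\roman*)]
\item If $f''(0)$ is a multiple of $f'(0)$, then the convergence is quadratic for every $y^0\in\cU$.
\item Otherwise, there are $c,C>0$ such that, for almost every $y^0\in\cU$, we have $K(h^*)\neq0$ and
\[
c\,|K(h^*)|\le\frac{\|y^{n+1}-y^*\|}{\|y^n-y^*\|}\le C\,|K(h^*)|\qquad\text{for all large }n.
\]
If also $\theta\ne\pi/4$, then the shadows $P_Ay^n$ of these orbits do not converge superlinearly either.
\end{enumerate}
\end{theorem}

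\begin{proof}
The operator $M_0$ has no real eigenvalue. For small $h$, the vectors $d_1/\|p\|$ and $d_2/\|p\|$ therefore form a basis of $\R^2$ whose matrix and inverse are uniformly bounded. By \eqref{eq:key} and \eqref{eq:obs},
\begin{equation}\label{eq:twosided}
c\,|K(h)|\,\|p\|\le\|\Phi_h(p)\|\le C\,|K(h)|\,\|p\| .
\end{equation}
Together with \eqref{eq:orbit}, this shows that every orbit with $K(h^*)=0$ converges quadratically, which proves (i). In case (ii), Theorem~\ref{thm:generic} applies. Almost every orbit thus has $K(h^*)\ne0$ and $p^n\ne0$ for all $n$. The two bounds follow from \eqref{eq:orbit} and \eqref{eq:twosided}.

Suppose that the shadows $(x^n,0)$ of such an orbit converge superlinearly. Then $x^n/\|p^n\|\to0$, so \eqref{eq:orbit} shows that $\Phi_{h^*}(0,1)=(0,\zeta)$ for some $\zeta$. Put $a:=\tan\theta$, $\kappa:=K(h^*)$ and $b:=1+\kappa+a^2$. For $p=(0,1)$, formula \eqref{eq:M} gives
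\[
x_1=-a/b\neq0,\qquad x_2=-a(2+\kappa)/b^2\neq0 .
\]
Equation \eqref{eq:key} reads $-a\zeta x_k=\kappa x_k^2$ for $k=1,2$, and so $x_1=x_2$. Hence $b=2+\kappa$, which means $\theta=\pi/4$.
\end{proof}

Since $h^*=h^0+O(\|p^0\|^2)$, the rate in (ii) is governed by the displacement of the starting point in the direction $g''(0)$. This identifies a role for the \emph{projected} method $y^{n+1}=L_T(P_Ay^n)$ considered in \cite{CL1}, which resets $h$ to zero before each step. Under \ref{A1} with equal angles, and in particular for curves, Lemma~\ref{lem:step}(i) gives $\|L_T(P_Ay)\|\le C\|y\|^2$. The projected method is then locally quadratic whatever the curvature.

\subsection{Higher Extrapolation Orders}

The lower bound for curves uses only the first two conditions in \eqref{eq:orth}. It therefore applies to extrapolates of any order $s\ge2$, even when the order changes from step to step.

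\begin{proposition}\label{prop:anyorder}
Assume \ref{A1} with $m=1$. Let $y^n=(p^n,h^n)\in\cU\setminus F$ converge to $(0,h^*)\in\cU$. Suppose that each $u=y^{n+1}$ satisfies \eqref{eq:orth} for $k=1,2$, with $v_k=T^ky^n$. Then
\[
\liminf_{n\to\infty}\frac{\|p^{n+1}\|}{\|p^n\|}\ge c\,|K(h^*)|,
\]
where $c>0$ depends only on $f$.
\end{proposition}

\begin{proof}
Let $x_k$ and $d_k$ now refer to the linear orbit $M_{h^*}^kp^n$. By Lemma~\ref{lem:step}(i),
\[
T^ky^n=\big(M_{h^*}^kp^n+o(\|p^n\|),\ h^n+O(\|p^n\|^2)\big)\qquad(k=1,2).
\]
Since $h^{n+1}-h^n\to0$, the $h$-components contribute $o(\|p^n\|^2)$ to \eqref{eq:orth}. The second equality in \eqref{eq:key} then gives
\[
\ip{p^{n+1}}{d_k+o(\|p^n\|)}=K(h^*)x_k^2+o(\|p^n\|^2)\qquad(k=1,2).
\]
Add the two equations, and apply \eqref{eq:obs} and the Cauchy--Schwarz inequality.
\end{proof}

Convergence is a real hypothesis in Proposition~\ref{prop:anyorder}. At order three, the iterates may approach $F$ rapidly while jumping between two fixed points.

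\begin{proposition}\label{prop:three}
Let $f(t)=(at,t^2)$. For all $a$ in some nonempty open interval of positive numbers, every neighbourhood of $0$ in $\R^3$ contains a nonempty open set of starting points from which repeated extrapolation of order three is well defined and does not converge. These orbits have two cluster points $(0,\pm h^*)$ with $h^*\neq0$, although $\|p^{n+1}\|\le C\|p^n\|^3$.
\end{proposition}

\begin{proof}
See the end of Appendix~A.
\end{proof}

\subsection{Transversal Manifolds}

We now quantify the obstruction caused by unequal angles. Here both sets may be curved, and their dimensions may differ.
\begin{enumerate}[label=\textbf{A\arabic*}, start=3]
\item\label{A3} Near $\bar y\in A\cap B$, the closed sets $A$ and $B$ are $C^\infty$ submanifolds. Their tangent spaces $U,V$ at $\bar y$ satisfy $U+V=\cH$, and $S:=(P_U-P_V)^2$ has at least two distinct nonzero eigenvalues.
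\end{enumerate}
Expanding $(R_U-R_V)^2$ shows that $S$ is the operator of Lemma~\ref{lem:flat} for $Q=R_VR_U$. Let $\rho$ and $\rho^*\in(0,1)$ be as in that lemma.

\begin{theorem}\label{thm:transversal}
Assume \ref{A3} and let $\varepsilon>0$. Let $G$ be the set of starting points from which the Lyapunov surrogate method converges to some $y^*\in A\cap B$ and
\[
\sigma:=\lim_{n\to\infty}\frac{\|y^{n+1}-y^*\|}{\|y^n-y^*\|}\quad\text{exists and lies in }(0,\rho^*+\varepsilon].
\]
As $t\downarrow0$, the proportion of $\mathcal{B}_t(\bar y)$ occupied by $G$ tends to $1$. The proportion occupied by the points of $G$ with $\sigma\ge\rho^*-\varepsilon$ stays bounded away from $0$.
\end{theorem}

\begin{proof}
Near $\bar y$, the set $A\cap B$ is a smooth manifold and $T$ is smooth. At each nearby $w\in A\cap B$ we have $T'(w)=\frac12(I+Q_w)$, where $Q_w$ is the product of the reflections in the two tangent spaces. We mark the corresponding objects of Lemma~\ref{lem:flat} with the subscript $w$. By transversality, $\ker S_w$ is the tangent space of $A\cap B$. Hence $S_w$ has constant rank and $\rho_w^*$ is continuous in $w$.

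Fix $0<\delta<(1-\rho^*)/2$ and a small compact neighbourhood $\mathcal N$ of $\bar y$ in $A\cap B$ on which $\rho^*_w\le\rho^*+\delta$. Write
\[
y^n=w^n+e^n,\qquad w^n:=P_{A\cap B}\,y^n,\qquad \rho_n:=\rho_{w^n}(e^n).
\]
The pairs $(w,e)$ with $w\in\mathcal N$, $e\perp\ker S_w$, $\|e\|=1$ and $\rho_w(e)\ge\delta$ form a compact set. On this set $S_we\neq e$, so the triples of Lemma~\ref{lem:flat}(ii) are uniformly non-collinear. As long as $w^n\in\mathcal N$, $\rho_n\ge\delta$ and $e^n$ is small, we therefore have
\[
y^{n+1}=w^n+L_{T'(w^n)}e^n+O(\|e^n\|^2),
\]
with constants depending on $\delta$. The middle term is normal to $A\cap B$ at $w^n$. Thus $w^{n+1}=w^n+O(\|e^n\|^2)$ and $e^{n+1}=L_{T'(w^n)}e^n+O(\|e^n\|^2)$. The formula for $\rho_w(e)$ is Lipschitz in $(w,e)$ near the unit normal vectors, so Lemma~\ref{lem:flat} gives
\begin{equation}\label{eq:quasi}
\frac{\|e^{n+1}\|}{\|e^n\|}=\rho_n+O(\|e^n\|),\qquad \rho_{n+1}\ge\rho_n-C\|e^n\| .
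\end{equation}
In particular, $\|e^{n+1}\|\le(\rho^*+2\delta)\|e^n\|$. The total movement of $w^n$ and the total decrease of $\rho_n$ are then $O(\|e^0\|)$.

Suppose that $\rho_0\ge2\delta$ and that $y^0$ is close enough to $\bar y$. By induction, the conditions above hold for all $n$. The sequence $\rho_n+C\sum_{k<n}\|e^k\|$ is bounded and nondecreasing, so $\rho_n$ converges. Moreover $w^n\to y^*$ with $\|w^n-y^*\|=O(\|e^n\|^2)$. By \eqref{eq:quasi}, the limit $\sigma$ exists and
\[
\rho_0-\delta\le\sigma\le\rho^*+\delta .
\]

Finally, put $y^0=\bar y+t\omega$ with $\|\omega\|<1$, and let $\omega'$ be the projection of $\omega$ onto $(\ker S)^\perp$. As $t\downarrow0$, we have $\rho_0\to\rho(\omega')$, locally uniformly where $\omega'\ne0$. Outside a finite union of proper subspaces, $\omega'$ is neither zero nor an eigenvector of $S$, so $\rho(\omega')>0$. Also $\rho(\omega')>\rho^*-\delta$ on a nonempty open set of $\omega$. Both assertions follow, because $\delta$ can be arbitrarily small.
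\end{proof}

\section{Examples}

We apply these results to two of the test problems of \cite{CL1}.

\subsection{Circle and Line}
Place the unit circle $B$ in the plane $\R^2\times\{0\}\subset\R^3$, and let
\[
\bar y=\big(\tfrac{\sqrt3}{2},\tfrac12,0\big),\qquad A_\phi=\bar y+\R(\cos\phi,0,\sin\phi),\qquad |\phi|<\pi/2 .
\]
The case $\phi=0$ is the configuration of \cite[Section~4.1]{CL1}. The crossing angle satisfies $\cos\theta=\frac12\cos\phi\in(0,\frac12]$, so \ref{A1} holds after a rigid motion, and $\theta\neq\pi/4$. The osculating plane contains $A_\phi$ only when $\phi=0$.

By Theorem~\ref{thm:curve}, the convergence is locally quadratic when $\phi=0$. For every $\phi\ne0$, however small, it is exactly linear from almost every start near $\bar y$, and the shadows are not superlinear.

\subsection{Semidefinite Feasibility}
Let $A$ be an affine subspace of codimension at least two, with direction space $U$. Let $B$ be a smooth hypersurface with unit normal $\nu$ at $\bar y\in A\cap B$, and suppose that $\mu:=\|P_{U^\perp}\nu\|^2\in(0,1)$. Then $P_U-P_V=\nu\nu^\top-P_{U^\perp}$. Its square acts as $1-\mu$ on $\operatorname{span}\{\nu,P_{U^\perp}\nu\}$, as $1$ on the nonzero space $U^\perp\cap V$, and as $0$ on $U\cap V$. Hence \ref{A3} holds, with
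\begin{equation}\label{eq:hyper}
\rho^*=\frac{\mu}{2-\mu}\ge\mu^2 .
\end{equation}
The rate of DR on the tangent problem is the cosine of the Friedrichs angle \cite{BBNPW1}, here $\sqrt\mu$. At its worst rate, one surrogate step costs two DR steps and gains no more than four DR steps gain on the tangent problem. For the line $A_0$ above and the unit \emph{sphere} in $\R^3$, we have $\mu=1/4$ and $\rho^*=1/7$.

In Setting~2 of \cite[Section~4.2]{CL1}, $A$ consists of the symmetric $N\times N$ matrices with unit diagonal, where $N\geq2$, and $B$ is the boundary of the positive semidefinite cone. Let $X\in A\cap B$ have rank $N-1$, with unit null vector $\zeta$. Near $X$, the set $B$ is a smooth hypersurface with unit normal $\zeta\zeta^\top$ at $X$. Since $U^\perp$ consists of the diagonal matrices, $\mu=\sum_j\zeta_j^4\ge1/N$. The unit diagonal of $X$ prevents $\pm\zeta$ from being a coordinate vector, so $\mu<1$.

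Theorem~\ref{thm:transversal} therefore gives exactly linear convergence from most points near every such $X$, with sharp rate bound \eqref{eq:hyper}. This provides a local explanation of the linear convergence reported in \cite[Figure~5]{CL1}.

\section{Conclusion}

Within the class \ref{A1}, the quadratic convergence theorem of \cite{CL1} extends precisely to the problems that have a single principal angle and no curvature normal to both sets. For a space curve that violates the second condition, convergence is exactly linear from almost every nearby point. Exact recovery on the tangent subspaces is thus insufficient for superlinear convergence.

Two questions remain open. We do not know whether the exceptional set in Theorem~\ref{thm:transversal}, which has density zero at $\bar y$, is locally null for analytic manifolds. Also, Proposition~\ref{prop:three} shows that higher-order extrapolation can have rapidly convergent shadows while its iterates fail to converge. It would be useful to know how generally this occurs.

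\appendix
\section*{Appendix A: Proofs of the Supporting Results}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
The operator $S$ commutes with $Q$. Direct expansion gives
\[
(I-M)^\top(I-M)=S,\qquad M^\top M=I-S,\qquad (I-M)^2=-QS .
\]

(i) Taking $t=2/(s_-+s_+)$ shows that $\rho\le\rho^*$. Let $e_\pm$ be unit eigenvectors for $s_\pm$. If $s_-<s_+$ and $e=\sqrt{s_+}\,e_-+\sqrt{s_-}\,e_+$, then $t_e=\ip{e}{Se}/\|Se\|^2$ equals this value of $t$, and $\rho(e)=\rho^*$.

(ii) We have $d_1-d_2=-QSe\ne0$ and $d_2=\frac14Q(Q^\top-Q)e$. Also $\|d_2\|^2=\ip{e}{S(I-S)e}>0$, since $e\perp\ker S$ and $Se\ne e$. Both $Q^\top-Q$ and $S(Q^\top-Q)$ are skew-symmetric, so $d_2$ is orthogonal to $Qe$ and to $QSe$. In particular, $d_1$ and $d_2$ are independent.

The point
\[
u:=Q(e-t_eSe)=(2M-I)e+t_e(I-M)^2e
\]
is an affine combination of $e,Me,M^2e$. It is orthogonal to $d_2$ by the preceding paragraph, and to $d_1-d_2$ by the choice of $t_e$. Finally, $\ip{v_k}{d_k}=\frac14(\|v_{k-1}\|^2-\|Qv_{k-1}\|^2)=0$. Hence $u$ satisfies \eqref{eq:orth}.

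(iii) Put $e':=e-t_eSe$ and $e'':=e'-t_{e'}Se'$. Since $\ip{Se'}{e}=\ip{e'}{Se}=0$,
\[
\|e'\|^2=\ip{e'}{e}=\ip{e''}{e}\le\|e''\|\,\|e\| .
\]
Thus $\rho(e)\le\rho(e')=\rho(Qe')$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Let $y=(x,w)\in\R^m\times\R^q$ be small. Since $0\in B$, the point $P_BR_Ay$ is also small, so it equals $(\xi,f(\xi))$ for some small $\xi$. Stationarity of the distance gives $x=\xi+f'(\xi)^\top(w+f(\xi))$, while $Ty=(\xi,w+f(\xi))$. Therefore $\Theta(Ty)=y$, where
\begin{equation}\label{eq:inverse}
\Theta(x,w):=\big(x+f'(x)^\top w,\ w-f(x)\big).
\end{equation}
In our coordinates, $\Theta(p,h)=(M_h^{-1}p,h)+O(\|p\|^2)$. By the inverse function theorem, $T$ is the analytic local inverse of $\Theta$. It fixes each small $(0,h)$, with derivative $\diag(M_h,I)$ there, and Taylor's theorem gives the expansion of $T$. Since $I-M_h$ is invertible, there are no other fixed points near $0$.

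Write $p=R\omega$ with $\|\omega\|=1$. For $k=0,1,2$, the points $R^{-1}\big(T^k(R\omega,h)-(0,h)\big)$ extend analytically to $R=0$, where they equal $(M_h^k\omega,0)$. At $R=0$ and $h=0$ they are not collinear, because $M_0$ has no real eigenvalue. By compactness of the sphere, the same holds for all small $R$ and $h$. Hence $\Phi_h(\omega)$ is analytic in $(\omega,h)$, and
\[
L_T(R\omega,h)=(R\,\Phi_h(\omega),h)+R^2E(R,\omega,h),
\]
where $E$ is analytic up to and including $R=0$. This proves (i) and (ii).

Differentiating with respect to $(p,h)$ gives the formula in (iii), so $L_T'$ is bounded on $\cU\setminus F$. The map $L_T$ is the identity on $F$ and is continuous there by (i). The set $\cU$ is convex, and a segment either lies in $F$ or meets it at most once. Hence $L_T$ is Lipschitz on $\cU$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:orbit}]
Let $\rho^*<1$ be the constant of Lemma~\ref{lem:flat} for $M_0$, and put $\gamma:=(1+\rho^*)/2$. Write $(p^+,h^+)=L_T(p,h)$. For small $r$, Lemma~\ref{lem:step} gives
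\[
\|p^+\|\le(\rho^*+Cr)\|p\|\le\gamma\|p\|,\qquad \|h^+-h\|\le C\|p\|^2\le(1-\gamma)\|p\| .
\]
Thus $\|p\|+\|h\|$ does not increase, and the iterates converge uniformly on $\cU$. The limit is therefore continuous in $y^0$. Summing the increments of $h^n$ gives the second estimate in \eqref{eq:orbit}, and Lemma~\ref{lem:step}(i)--(ii) then gives the third.

For the last assertion, consider the continuous map $h\mapsto\bar h+h-h^*(p^0,h)$. For small $p^0$, it is defined on the closed ball of radius $C\|p^0\|^2$ about $\bar h$ and maps that ball into itself. Brouwer's theorem provides a fixed point, which is the required $h^0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:range}]
Write $\Lambda=aI$ with $a=\tan\theta$, and put $\bar K:=K(\bar h)$. Both $\bar K$ and $P$ commute with $M_{\tau\bar h}$. By \eqref{eq:M}, the operator $D:=M_{\tau\bar h}^{-1}-I$ satisfies $D^2-\tau\bar KD+a^2I=0$. Applying this to $v_2$ gives $a^2v_2=\tau\bar Kd_2-d_1+d_2$. Since $u:=\Phi_{\tau\bar h}(p)$ lies in $v_2+\operatorname{span}\{d_1,d_2\}$, there are real $\alpha,\beta$ with
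\begin{equation}\label{eq:u}
u/\tau=a^{-2}\bar Kd_2+\alpha d_1+\beta d_2 .
\end{equation}

Suppose that the lemma fails. Then there is a sequence of pairs $(\tau,p)$ with $\tau\downarrow0$, $\|Pp\|=1$ and $Pu/\tau\to0$. We may assume that $Pp\to\hat p$. Let hats mark the quantities attached to the orbit of $\hat p$ under $M_0$. Since $M_0$ is multiplication by $\cos\theta\,e^{i\theta}$, the vectors $\hat d_1,\hat d_2$ form a real basis of the complex line $\mathbb{C}\hat p$. Moreover $Pd_k\to\hat d_k$. Applying $P$ to \eqref{eq:u}, we see that $(\alpha,\beta)$ converges to a pair $(\hat\alpha,\hat\beta)$ with
\[
a^{-2}\bar K\hat d_2+\hat\alpha\hat d_1+\hat\beta\hat d_2=0 .
\]
Hence $\hat p$ is an eigenvector of $\bar K$. Its eigenvalue $\lambda$ is real and nonzero, because $\bar K$ is symmetric and $\hat p$ lies in its range. It follows that $\hat\alpha=0$ and $\hat\beta=-\lambda/a^2$.

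Put $\check p:=p-Pp$ and $\check d_k:=d_k-Pd_k$. These vectors need not be bounded along the sequence. On $\ker P$, however, $M_{\tau\bar h}$ equals $M_0$, so
\[
\ip{\check d_2}{\check d_1+\check d_2}=2\sin^2\theta\cos^2\theta\,\|\check p\|^2,\qquad
\ip{\check d_1}{\check d_1+\check d_2}=O(\|\check p\|^2).
\]
By \eqref{eq:u}, $(u-Pu)/\tau=\alpha\check d_1+\beta\check d_2$. Consequently
\[
\frac{\ip{u}{d_1+d_2}}{\lambda\tau}=o(1)+\big(-2a^{-2}\sin^2\theta\cos^2\theta+o(1)\big)\|\check p\|^2 ,
\]
whose upper limit is at most $0$. By \eqref{eq:key}, the same quantity tends to $\|\hat x_1\|^2+\|\hat x_2\|^2$. This is positive by \eqref{eq:obs}, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:null}]
We use twice the fact that a nonzero analytic function on a connected open set has a null zero set.

(i) Closedness follows from compactness of the unit sphere. As a real operator, $M_0$ has the simple nonreal eigenvalues $\cos\theta_j\,e^{\pm i\theta_j}$. For small $h$, the operator $M_h$ therefore has exactly $m$ invariant planes $\Pi_j(h)$, with bases depending analytically on $h$. The plane $\Pi_j(0)$ is the $j$th coordinate line of $\mathbb{C}^m$. Restrict the two quadratic forms
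\[
p\mapsto\ip{x_k}{K(h)x_k}\qquad(k=1,2)
\]
to $\Pi_j(h)$, and let $\mathcal R_j(h)$ be the resultant of these two binary forms. It is analytic in $h$.

Suppose that $\Phi_h(p)=0$ with $p\ne0$. Then an affine combination of $p,M_hp,M_h^2p$ vanishes. Since $p$ and $M_hp$ are independent, they span an invariant plane $\Pi_j(h)$. By \eqref{eq:key}, both forms vanish at $p$, so $\mathcal R_j(h)=0$.

It remains to show that $\mathcal R_j\not\equiv0$. Put $h=\tau\,\partial_j^2g(0)$. As $\tau\to0$, the two restricted forms, divided by $\tau$, converge to $\|\partial_j^2g(0)\|^2$ times the squares of two linear forms on $\Pi_j(0)$. These linear forms are independent by \eqref{eq:obs}, so their squares have nonzero resultant. Hence $\mathcal R_j(h)\ne0$ for small $\tau\ne0$.

(ii) Fix $h\notin Z$ with $\|h\|<r$. We first show that $\Phi_h$ is onto. If its image omitted a vector $w\ne0$, then by homogeneity and the choice of $h$, the image of the unit sphere would miss the line $\R w$. Composing with the projector onto $w^\perp$ would give a continuous odd map from $\mathbb{S}^{2m-1}$ to $\R^{2m-1}\setminus\{0\}$, contrary to the Borsuk--Ulam theorem.

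By Sard's theorem, $\det\Phi_h'(\omega)\ne0$ for some $\omega\ne0$. Since $\Phi_h'(R\omega)=\Phi_h'(\omega)$, Lemma~\ref{lem:step}(iii) gives $\det L_T'(R\omega,h)\ne0$ for small $R>0$. The set $\cU\setminus F$ is connected, because $F$ has codimension at least two. Thus $L_T$ is a local diffeomorphism outside a relatively closed null subset of $\cU$. Covering the rest by countably many open sets on which it is a diffeomorphism proves (ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:three}]
Let $a=\tan\theta$, and write $v_k=T^ky=(x_k,z_k,h_k)$. By \eqref{eq:inverse},
\[
d_k=(az_k+2h_kx_k,\ -ax_k,\ -x_k^2),\qquad \ip{v_k}{d_k}=h_kx_k^2,\qquad h_k=h_{k-1}+x_k^2 .
\]
Write $y=(iRe^{i\psi},h)$, where $R\ne0$ may have either sign. Define $\xi_k$ and $D_k$ by $x_k=R\xi_k$ and $d_k=(RD_k,-R^2\xi_k^2)$. They extend analytically to $R=0$, and at $R=h=0$,
\[
\xi_k=-\cos^k\theta\,\sin(\psi+k\theta),\qquad D_k=a\cos^k\theta\,e^{i(\psi+k\theta)} .
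\]
With the substitution $u=(R^3W,\,-h_2+R^2\eta)$, the conditions \eqref{eq:orth} become exactly
\begin{equation}\label{eq:three}
\ip{W}{D_1}=\xi_1^2(\eta-\xi_2^2),\qquad \ip{W}{D_2}=\xi_2^2\eta,\qquad \ip{W}{D_3}=\xi_3^2(\eta+\xi_3^2).
\end{equation}
This linear system for $(W,\eta)$ is nonsingular precisely when $d_1,d_2,d_3$ are independent.

Consider first $R=h=\psi=0$ and $\theta=\pi/3$. Then $\xi_1=2\xi_2\ne0$, $\xi_3=0$ and $D_1-2D_2+4D_3=0$. Eliminating $W$ gives $\eta=2\xi_2^2$, and the last two equations then determine $W$. So the system is nonsingular, and $W$ is nonzero and purely imaginary. For nearby parameters we may write $W=i\ell e^{i\Psi}$, where $\ell\neq0$ and $\Psi$ are real-analytic and $\Psi$ vanishes at this base point.

Keep $R=h=0$ and put $\delta:=3\theta-\pi$. The third equation of \eqref{eq:three} reads
\[
\ell a\sin(\Psi-\psi-\delta)=\cos^3\theta\,(\eta+\xi_3^2)\sin^2(\psi+\delta).
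\]
Hence, for some constant $b\ne0$,
\[
\Psi(\psi)=\psi+\delta+b(\psi+\delta)^2+O(|\psi|^3+|\delta|^3).
\]
Fix any sufficiently small $\delta$ with $b\delta<0$; these choices give the required interval of slopes $a$. Let $J$ be the closed interval with endpoints $0$ and $\psi_1:=2\operatorname{sign}(\delta)\sqrt{-\delta/b}$. The map $\Psi$ is increasing on $J$, and
\[
\Psi(0)=\delta+O(\delta^2),\qquad \Psi(\psi_1)=\psi_1-3\delta+O(|\delta|^{3/2}).
\]
Thus $\Psi$ maps $J$ into its interior. By continuity, this remains true for small $R$ and $h$. For $\psi\in J$, the next iterate is then well defined and has parameters
\[
\psi^+\in J,\qquad 0<|R^+|\le C|R|^3,\qquad |h^++h|\le CR^2 .
\]
Start with $\psi$ in the interior of $J$, and with $0<|R|<|h|$ sufficiently small. By induction, these estimates hold at every step. Hence $p^n\to0$ and $(-1)^nh^n\to h^*$, where $h^*=h+O(R^2)\ne0$.
\end{proof}

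\end{document}
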